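# Elite Size and ε-Optimal Stopping Time for Genetic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murthy, Bhandari and Pal derived an optimistic ε-optimal stopping time for genetic algorithms on strings of length $L$. They assume that the strings within Hamming distance $d$ of the optimum are fitter than all others, and that one such string is given. Their bound is about $\Lambda\ln(1/\epsilon)$ evaluations, where $\Lambda=2^{LH(d/L)}$ and $H$ is the binary entropy. We determine how far it can be lowered by algorithms that know $d$ and use arbitrary operators and memory, but see a fitness value only if the string is among the $\mu$ best found so far, older strings winning ties. For $d\le L/3$, fixed $\epsilon,\eta\in(0,1)$ and every $\mu$, at least $((1-\epsilon)\Lambda/(L+1))^{1/\mu}-1$ evaluations are necessary and $L^{O(1)}\Lambda^{(1+\eta)/\mu}$ are sufficient. In this range, polynomial time is therefore possible exactly when $\mu=\Omega(d\log(L/d)/\log L)$.

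Two further results delimit this law. If $d=L/2-o(L)$, every fixed $\mu$ needs $2^{L-o(L)}$ evaluations. If all fitness values are distinct and $d=\lfloor\theta L\rfloor$ for a fixed $\theta\in(0,1/2)$, the stopping time for fixed $\mu\ge2$ lies between $\exp(\Omega(\sqrt L))$ and $\exp(O((L\log L)^{2/3}))$.

## 1. Introduction

A genetic algorithm (GA) with bitwise mutation converges to an optimum if it preserves its best string [2, 15]. In practice it must be stopped after finitely many evaluations. The stopping times that are valid for all fitness functions [1, 7, 11] require at least of the order of $2^L$ evaluations.

Murthy, Bhandari and Pal [11] also considered an optimistic situation. The strings within distance $d$ of the optimum are fitter than the rest, and the search starts from one of them. For population size $M$ and mutation probability $d/L$ they arrived at a stopping time of $N_{op}$ iterations, where

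$$(\Lambda-1)\ln\frac1\epsilon\le MN_{op}\le\Lambda\ln\frac1\epsilon,\qquad \Lambda=\Big(\frac Ld\Big)^d\Big(\frac L{L-d}\Big)^{L-d}.$$

They noted that the number of strings searched does not depend on $M$, and asked for a treatment that accounts for selection and crossover. Their model preserves a single string. We ask what can be gained by preserving $\mu$ strings.

Lower bounds for whole classes of search heuristics are the subject of black-box complexity [6]. The closest work is that of Doerr and Lengler [5], who introduced the $(\mu+\lambda)$ elitist black-box model and proved exponential lower bounds for its $(1+1)$ version. Storch [17] and Witt [18] showed that the population size can be decisive for particular algorithms on specially constructed functions. Fast algorithms for crossing a ball around the optimum are known for jump functions [4, 10, 12], where the fitness is determined by the distance to the optimum. The assumption of [11] permits any order inside the ball and any order outside it.

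In this article we show that, for $d\le L/3$ and with ties resolved in favour of older strings, an elite of size $\mu$ essentially replaces $\Lambda$ by its $\mu$th root. No choice of operators does better. We know of no earlier determination of this trade-off.

Our lower bound adapts a counting argument familiar from group testing with few positive responses [3]. Most of the work lies in attaining it. If membership in the ball could be tested freely, one could walk to its boundary and read off the centre [13]. Here the algorithm does not know which fitness values indicate membership. Moreover, each string of the ball that it evaluates may occupy a place in the elite permanently. It must therefore approach the ball from outside and learn enough from about $\mu$ contacts, without knowing when they occur.

Section 2 describes the model. Sections 3 and 4 contain the lower and upper bounds. Section 5 deals with fitness functions without ties.

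## 2. Basic Principles of Search with a Bounded Elite

### 2.1. Fitness function

Let $D$ be the Hamming distance on $\{0,1\}^L$ and let $1\le d\le L/2$. For a set $T$ of positions, $S\oplus T$ denotes $S$ with these positions flipped. Let $f$ be a positive fitness function with a unique optimal string $S^*$, and put $F_1=f(S^*)$. A string $S$ is *inner* if $D(S,S^*)\le d$, and *outer* otherwise.

**Assumption** [11]. Every inner string is fitter than every outer string.

An *instance* consists of such an $f$ and an inner starting string $S_0$. Write $V(t)=\sum_{i\le t}\binom Li$ and $V=V(d)$. We use the standard estimates

$$\frac\Lambda{L+1}\le V\le\Lambda,\qquad d\ln\frac Ld\le\ln\Lambda\le3d\ln\frac Ld. \tag{1}$$

### 2.2. The elitist model

Rank the distinct strings evaluated so far by fitness. Among equally fit strings, the one first evaluated ranks higher. The *elite* consists of the $\mu$ highest strings, or of all of them if there are fewer than $\mu$.

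**$\mu$-EGA:**

1. Receive $L$, $d$ and $S_0$, and evaluate $S_0$.
2. Choose a string by any randomized rule. The rule may use all earlier choices and all present and past elites, with their fitness values.
3. Evaluate the string and update the elite. If the string is not in the new elite, its fitness is not disclosed.
4. Go to 2.

Each pass through 2 and 3 is one *step*.

**Note.** The model includes the $(\mu+\lambda)$ GAs started from $S_0$ that prefer older strings in ties, with any parent selection, crossover, mutation and parameter schedule. When $f$ is injective, it includes every $(\mu+\lambda)$ elitist algorithm of [5] started from $S_0$. A $\mu$-EGA can simulate one with a smaller elite.

**Lemma 1.** *As long as at most $\mu$ distinct inner strings have been evaluated, all of them are in the elite, above its outer members.*

**Proof:** By the Assumption, they occupy the highest ranks. □

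### 2.3. Stopping time

**Definition 1.** Let $0<\epsilon<1$. Following [11], $N$ is an *ε-optimal stopping time* of an algorithm if, on every instance, the expected best fitness after $N$ steps is at least $(1-\epsilon)F_1$. The least such $N$ over all $\mu$-EGAs is denoted by $N_\mu=N_\mu(\epsilon,d,L)$.

For an upper bound it suffices to evaluate $S^*$ with probability at least $1-\epsilon$. Enumerating the ball of radius $d$ around $S_0$ gives $N_\mu\le V$.

## 3. Lower Bound for Optimal Stopping Time

### 3.1. Foundation

**Example 1.** Fix $S_0$, a number $F_1>3$ and a table $u:\{0,1\}^L\to[0,1)$. Choose $S^*$ uniformly among the $V$ strings within distance $d$ of $S_0$, and put

$$f(S)=\begin{cases}F_1&\text{if }S=S^*,\\ 2+u(S)&\text{if }1\le D(S,S^*)\le d,\\ 1+u(S)&\text{otherwise.}\end{cases}$$

Let $p$ be the probability that $S^*$ is found within $N$ steps. The expected best fitness is at most $pF_1+3$. Hence an ε-optimal stopping time requires

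$$p\ge1-\epsilon-3/F_1. \tag{2}$$

Call a step a *gain* if it evaluates a new inner string and that string enters the elite.

**Lemma 2.** *Fix $u$, $F_1$ and the random choices of the algorithm. At most $(N+1)^\gamma$ values of $S^*$ are found within $N$ steps with at most $\gamma$ gains, counted up to and including the step that finds $S^*$.*

**Proof:** We reconstruct $S^*$ from the set of these gain steps. The empty set means $S^*=S_0$. Otherwise we replay the run.

A repeated string changes nothing. At a gain other than the last, the string $S$ has fitness $2+u(S)$. At a step that is not a gain, we treat a new string as outer. This gives the correct elite: if the string was in fact inner, it was rejected, so the elite consists of $\mu$ inner strings and rejects an outer string too. The string chosen at the last gain is $S^*$.

There are at most $(N+1)^\gamma$ sets of at most $\gamma$ steps. □

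**Theorem 1.** *For all $\mu\ge1$ and $1\le d\le L/2$,*

$$N_\mu+1\ge\big((1-\epsilon)V\big)^{1/\mu}\ge\Big(\frac{(1-\epsilon)\Lambda}{L+1}\Big)^{1/\mu}.$$

**Proof:** Take $u=0$. After $\mu-1$ gains that miss $S^*$, the elite consists of $\mu$ strings of fitness 2, and only $S^*$ can enter. A successful run therefore has at most $\mu$ gains, and Lemma 2 gives $p\le(N+1)^\mu/V$. Let $F_1\to\infty$ in (2), and apply (1). □

**Remark.** The algorithm of [11] uses proportional selection on a population that also contains non-elite strings. It nevertheless obeys the bound for $\mu=1$. Take $u=0$, raise $f(S_0)$ to $\sqrt{F_1}$ when $S_0\ne S^*$, and start from copies of $S_0$. Over any fixed number of iterations, with probability tending to 1 as $F_1\to\infty$, the mating pool contains only $S_0$ until $S^*$ appears. The strings searched until then do not depend on $S^*$. Thus no crossover or mutation schedule lowers the worst-case stopping time of that algorithm below $(1-\epsilon)V-1$ evaluations.

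### 3.2. Radius close to L/2

When the ball fills much of the cube, a bounded elite cannot improve the exponent. We use Harper's theorem [8]: if a set contains at least $V(a)$ strings, then at least $V(a+d)$ strings lie within distance $d$ of it.

**Theorem 2.** *Let $\mu$ and $\epsilon$ be fixed and $d=L/2-o(L)$. Then $N_\mu=2^{L-o(L)}$.*

**Proof:** Take $u=0$ and $F_1=6/(1-\epsilon)$, and let $N$ be ε-optimal. By (1) and (2), the random choices can be fixed so that the optima $S^*\ne S_0$ found within $N$ steps form a set $Z_0$ of size $2^{L-o(L)}$.

We construct sets $Z_0\supseteq\dots\supseteq Z_{\mu-1}$, each of size $2^{L-o(L)}$, with the following property. The runs for all $S^*\in Z_j$ coincide up to a moment when exactly $j+1$ distinct inner strings have been evaluated, none of them optimal.

Given $Z_j$, continue the common run by assigning fitness 1 to every new string. Let $Y_1,Y_2,\dots$ be these new strings. The true run for $S^*\in Z_j$ follows this continuation until the first index $i(S^*)$ with $D(Y_i,S^*)\le d$. This index exists because $S^*$ is found.

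Let $h$ be a median of the indices. The set $Z'=\{S^*\in Z_j:i(S^*)\ge h\}$ has size $2^{L-o(L)}$, so $|Z'|\ge V(a)$ for some $a=L/2-o(L)$. The strings $Y_1,\dots,Y_{h-1}$ are at distance more than $d$ from $Z'$. Harper's theorem gives

$$h-1\le2^L-V(a+d)=V(L-a-d-1)\le2^{o(L)}.$$

Some index $i\le h$ is therefore shared by at least $|Z_j|/(2h)=2^{L-o(L)}$ optima. These optima, apart from $Y_i$ itself, form $Z_{j+1}$.

For $Z_{\mu-1}$ the common elite consists of $\mu$ strings of fitness 2. The runs then coincide until $S^*$ is evaluated, so $N\ge|Z_{\mu-1}|$. The upper bound is $N_\mu\le V$. □

## 4. Upper Bound for Optimal Stopping Time

### 4.1. Foundation

For $0\le r\le L$, let $X_r$ be $S_0$ with its first $r$ positions flipped. Let $E_r$ be the set of positions where $X_r$ differs from $S^*$. Then

$$|E_0|\le d,\qquad |E_r|\ge r-d,\qquad |E_{r+1}|-|E_r|=\pm1. \tag{3}$$

Our algorithms visit the *levels* $r$ in decreasing order. At each level they record candidates for $S^*$, but they evaluate these candidates only after the last level. It is enough that one level records $S^*$. What happens to the elite after that level is irrelevant, so the algorithm need not recognize it.

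**Lemma 3.** *Let $1\le m\le L-2d$, and let $r^*$ be the largest $r$ with $|E_r|\le d+m$. Then $|E_{r^*}|=d+m$. For a set $T$ of $m$ positions, $X_r\oplus T$ is outer if $r>r^*$, and $X_{r^*}\oplus T$ is inner exactly when $T\subseteq E_{r^*}$.*

**Proof:** The first claim follows from (3). The others follow from $D(X_r\oplus T,S^*)=|E_r|+m-2|T\cap E_r|$. □

### 4.2. Small elites

We divide the positions into $\mu$ blocks. Each of the first $\mu-1$ blocks may use one place in the elite, and the last block is enumerated. To keep a block from using a second place, we exclude the neighbourhood of its best guess. This is reminiscent of niching by clearing [14].

**Lemma 4.** *Fix $\mu\ge2$ and $\epsilon$. If $d$ is large enough and $(\mu-1)(L-d)\ge\mu d$, then*

$$N_\mu\le L\,\Lambda^{1/\mu+O(\ln d/\sqrt d)}.$$

*The threshold for $d$ and the implied constant depend only on $\mu$ and $\epsilon$.*

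**Proof:** Put $c=\sqrt{5\mu/\epsilon}$, $s=c\sqrt d$, $\Delta=2s+1$ and $R=\min(L,3d)$. Assign the positions independently and uniformly to blocks $W_1,\dots,W_\mu$. Let $G_j$ be the set of strings on $W_j$ within distance $d/\mu+s$ of the restriction of $S_0$.

To *try* $g\in G_j$ at level $r$ is to evaluate the string that equals $g$ on $W_j$ and $X_r$ elsewhere. Among the strings tried for block $j$ at any level so far, take the highest one that is currently in the elite. Its restriction to $W_j$ is the *leader* of the block. If there is no such string, the leader is the restriction of $S_0$. Leaders are updated after every step.

The algorithm is as follows.

1. For $r=R,R-1,\dots,0$ and $j=1,\dots,\mu-1$: while some $g\in G_j$ is untried at level $r$ and is at distance more than $2\Delta$ from the leader of block $j$, try it. Then record the leader as $y_j(r)$.
2. For every $r$ and every $g\in G_\mu$, evaluate all strings within distance $2\mu\Delta$ of $(y_1(r),\dots,y_{\mu-1}(r),g)$.

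*The partition.* Let $B_j(r)=|E_r\cap W_j|-|E_r|/\mu$. The variable $B_j(0)$ has mean zero and variance at most $d/4$. The increments $B_j(r)-B_j(r-1)$, $1\le r\le R$, are independent, with mean zero and total variance at most $3d/4$.

By Chebyshev's inequality, $|B_j(0)|>s/2$ has probability at most $1/c^2$, and so has $|W_j|>L/\mu+c\sqrt L$. By Kolmogorov's inequality, $\max_{r\le R}|B_j(r)-B_j(0)|>s/2$ has probability at most $3/c^2$. Hence, with probability at least $1-\epsilon$,

$$|B_j(r)|\le s\quad\text{and}\quad|W_j|\le L/\mu+c\sqrt L\qquad\text{for all }j\text{ and all }r\le R. \tag{4}$$

Assume (4). Then the restriction $S_j^*$ of $S^*$ to $W_j$ belongs to $G_j$.

*The decisive level.* Let $a(r)=(1-1/\mu)|E_r|$. By (3) and the hypothesis, $a(R)\ge d$. For large $d$ we have $a(0)\le d-s$. Let $r_0$ be the largest $r\le R$ with $a(r)\le d-s$. Then $a(r)\ge d-s-1$ for $r_0\le r\le R$. Since $|E_r\setminus W_j|=a(r)-B_j(r)$,

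$$|E_{r_0}\setminus W_j|\le d,\qquad |E_r\setminus W_j|\ge d-\Delta\quad(r_0\le r\le R).$$

The trial of $g$ at level $r$ has distance $|E_r\setminus W_j|+D(g,S_j^*)$ from $S^*$. Therefore:

- (i) an inner trial of $g$ at a level $r\ge r_0$ has $D(g,S_j^*)\le\Delta$;
- (ii) the trial of $S_j^*$ at level $r_0$ is inner.

We claim that each block makes at most one inner trial up to the end of level $r_0$. Consider a first violation, in which block $j$ makes an inner trial of $g'$ after an inner trial of $g$. Just before it, at most $\mu$ inner strings have been evaluated, including $S_0$. By Lemma 1 the leader of block $j$ is $g$, so $D(g,g')>2\Delta$. This contradicts (i).

When block $j$ finishes level $r_0$, either $S_j^*$ is within $2\Delta$ of the leader, or it has been tried at this level. In the second case it is the leader, by (ii), the claim and Lemma 1. So $D(y_j(r_0),S_j^*)\le2\Delta$ for all $j<\mu$, and step 2 evaluates $S^*$.

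*The number of steps.* For $0<x\le1$, a set of size $w$ has at most $x^{-t}(1+x)^w$ subsets of size at most $t$. Taking $x=d/(L-d)$ and then $x=\sqrt d/L$ gives

$$|G_j|\le\Lambda^{1/\mu}(e^2L/d)^s,\qquad V(2\mu\Delta)\le(L/\sqrt d)^{2\mu\Delta}e^{\sqrt d}.$$

There are at most $(L+1)\mu V(2\mu\Delta)\max_j|G_j|$ steps. This is at most $L\Lambda^{1/\mu}\exp(O(\sqrt d\,\ln d\,\ln(L/d)))$, and (1) completes the proof. □

### 4.3. Large elites

The error term of Lemma 4 is too large when $\mu$ grows quickly. We use instead that the unknown set in Lemma 3 has a known size. This allows us to predict how many inner strings a random batch contains.

**Lemma 5.** *Let $0<\theta<1/2$, $0<\epsilon<1$ and $0<\eta\le1$. There are $\mu_0$ and $d_0$ such that, for $\mu_0\le\mu\le L$ and $d_0\le d\le\theta L$,*

$$N_\mu=O\big(L^5\Lambda^{(1+\eta)/\mu}\big).$$

**Proof:** Put

$$A=\frac{(1+\eta)\ln\Lambda}\mu+\ln L,\qquad\delta=\frac\eta6,\qquad\kappa=\mu^{1/3}.$$

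*Parameters.* Let $m$ be the least positive integer with $\binom Lm/\binom{d+m}m\ge e^A$. To see that it exists, take $m_1=\lfloor(1-2\theta)d\rfloor$. Then $d+m_1\le\min(2d,L/2)$, so the ratio at $m_1$ is at least $(L/(d+m_1))^{m_1}\ge(L/d)^{m_1/2}$. By (1),

$$A\le(6d/\mu+1+\log_2d)\ln(L/d).$$

Hence $m\le m_1$ when $\mu_0$ and $d_0$ are large. Put $n=d+m$. Since $n\le L/2$, Lemma 3 applies.

For $0\le k\le n$ define

$$\Phi(k)=\ln\binom{L-n+k}k=\sum_{i=1}^kw_i,\qquad w_i=\ln\frac{L-n+i}i.$$

Thus $e^{\Phi(k)}$ counts the ways to complete a set of $n-k$ positions to a set of $n$ positions. We have $\ln L\ge w_1\ge\dots\ge w_n\ge\ln2$.

If $\Phi(k)\ge A$, let $t=t(k)$ be least with $\Phi(k)-\Phi(k-t)\ge A$. Then

$$A\le\Phi(k)-\Phi(k-t)\le A+\ln L\le2A. \tag{5}$$

Since $\Phi(n)-\Phi(n-t)=\ln\big(\binom Lt/\binom nt\big)$, the minimality of $m$ gives $t(n)=m$. The monotonicity of the $w_i$ gives $t(k)\le m$. Finally, $\Phi(d)\le\ln\Lambda$ and (5) give

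$$\Phi(n)/A\le\mu/(1+\eta)+2. \tag{6}$$

*The algorithm.* At each level $r=L,\dots,0$, start with $K=\emptyset$ and write $k=n-|K|$. While $\Phi(k)\ge A$, perform the following *batch*.

1. Put $t=t(k)$ and $\pi=e^{\Phi(k-t)-\Phi(k)}$. Fix $P\subseteq K$ of size $m-t$. This is possible because $t=m$ in the first batch and $|K|\ge m$ afterwards.
2. Draw $\lceil\kappa/\pi\rceil$ independent uniform $t$-subsets $T$ of the complement of $K$. Evaluate $X_r\oplus(T\cup P)$ for each.
3. Among the draws whose strings are now in the elite, counted with multiplicity, select the $\lceil(1-\delta)\kappa\rceil$ highest. Add their elements to $K$. Abandon the level if there are too few such draws or if $|K|>n$.

When $\Phi(k)<A$, record $X_r\oplus E'$ for every set $E'\supseteq K$ of size $n$. After the last level, evaluate all recorded strings.

Each completed batch lowers $\Phi$ by at least $A$, so a level has at most $\mu+2$ batches. By (5), a batch has at most $\kappa Le^A+1$ steps. A level records fewer than $e^A$ strings. This gives the stated number of steps.

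*Good batches.* Consider the level $r^*$ of Lemma 3 and put $E=E_{r^*}$. Before this level, $S_0$ is the only inner string evaluated. Suppose a batch at this level starts with $K\subseteq E$. A draw is then inner exactly when $T\subseteq E\setminus K$, which has probability $\pi$.

Call the batch *early* if $k\ge16\kappa t/\delta$, and *late* otherwise. Call it *good* if:

- (a) it has between $(1-\delta)\kappa$ and $(1+\delta)\kappa$ inner draws; and
- (b) in case it is early, the total size of its inner draws exceeds the size of their union by at most $\delta\kappa t$.

The expected number of inner draws lies in $[\kappa,\kappa+1]$. By Chernoff's bound, (a) fails with probability $e^{-\Omega(\kappa)}$, the constant depending on $\delta$.

Given their number, the inner draws are independent uniform $t$-subsets of $E\setminus K$. Under (a) they have at most $2\kappa t$ elements in all, which we reveal one at a time. In an early batch, each repeats an earlier element with conditional probability at most $2\kappa t/(k-t)\le\delta/4$. The number of repeats is thus dominated by a binomial variable of mean at most $\delta\kappa t/2$. So (b) fails with probability at most $e^{-\delta\kappa t/6}$.

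For large $\mu_0$ we have $(\mu+2)e^{-\Omega(\kappa)}\le\epsilon$. Hence, with probability at least $1-\epsilon$, every batch at level $r^*$ that starts with $K\subseteq E$ is good. Assume this.

*Use of the elite.* We show by induction that step 3 always succeeds at level $r^*$ and selects only inner draws. Suppose this holds for the batches before the current one. Then $K\subseteq E$, and all batches up to the current one are good.

By (b), each previous early batch added at least $(1-2\delta)\kappa t\ge t$ elements to $K$. By the monotonicity of the $w_i$, it lowered $\Phi$ by at least $(1-2\delta)\kappa A$. At the start of a late batch, (5) gives $tw_k\le2A$, and so

$$\Phi(k)\le k(1+w_k)\le3kw_k\le96\kappa A/\delta.$$

There are therefore at most $96\kappa/\delta$ late batches. By (a) and (6), the number of inner draws up to the end of the current batch is at most

$$\frac{1+\delta}{1-2\delta}\cdot\frac{\Phi(n)}A+\frac{192\kappa^2}\delta+2\kappa\le\frac{1+3\eta/4}{1+\eta}\,\mu+O\Big(\frac{\mu^{2/3}}\eta\Big)\le\mu-1,$$

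provided $\mu_0$ is large. By Lemma 1 and (a), step 3 succeeds and selects only inner draws.

Thus $K\subseteq E$ throughout the level, and $X_{r^*}\oplus E=S^*$ is recorded. □

### 4.4. The optimal stopping time

**Theorem 3.** *Let $0<\theta<1/2$, $0<\epsilon<1$ and $\eta>0$. There is a constant $C$ with the following property. If $1\le d\le\theta L$, and either $\mu=1$ or $(\mu-1)(L-d)\ge\mu d$, then*

$$\Big(\frac{(1-\epsilon)\Lambda}{L+1}\Big)^{1/\mu}-1\ \le\ N_\mu\ \le\ L^C\Lambda^{(1+\eta)/\mu}.$$

*In particular, this holds for every $\mu$ when $d\le L/3$.*

**Proof:** The lower bound is Theorem 1. For the upper bound assume $\eta\le1$, take $\mu_0$ from Lemma 5, and let $d_1\ge\mu_0$ be a sufficiently large constant.

If $\mu=1$ or $d<d_1$, use $N_\mu\le V\le\min(\Lambda,(L+1)^d)$. Now let $d\ge d_1$. For $2\le\mu<\mu_0$, use Lemma 4, whose error term is below $\eta/\mu$ for large $d_1$. For $\mu_0\le\mu\le L$, use Lemma 5. For $\mu>L$, use $N_\mu\le N_L$ and $\Lambda^{1/L}\le2$. □

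**Remarks.** Let $d\le L/3$ and let $\epsilon$ be fixed.

1. If $\mu=o(\ln\Lambda/\ln L)$, then $\ln N_\mu=(1+o(1))(\ln\Lambda)/\mu$. Two preserved strings give essentially the square root of the optimistic bound, and three give the cube root.
2. $N_\mu$ is polynomial in $L$ if and only if $\mu=\Omega(d\ln(L/d)/\ln L)$. For $d$ proportional to $L$, the threshold is $\mu=\Theta(L/\ln L)$.
3. The algorithms use only the ranks within the elite. The lower bound allows its fitness values as well.

## 5. Ties and ε-Optimal Stopping Time

The proof of Theorem 1 uses equal fitness values. Let $N'_\mu$ be defined like $N_\mu$, but over instances with injective $f$ only. The tie rule is then immaterial. We use a classical fact on records [16]: in a uniformly random ordering of distinct numbers, the events that the $i$th number exceeds all earlier ones are independent and have probabilities $1/i$.

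**Theorem 4.** *If $\epsilon\le1/2$ and $V\ge4$, then for every $\mu$,*

$$N'_\mu+1\ge\exp\sqrt{\frac{\ln(V/4)}{6\mu}}.$$

**Proof:** In Example 1, let the $u(S)$ be independent and uniform on $[0,1)$. Then $f$ is injective almost surely. Let $N$ be ε-optimal. Since $V\ge4$, (2) forces $N\ge1$.

Reveal $u(S)$ when $S$ is first evaluated. The values of the successive distinct non-optimal inner strings are then independent and identically distributed. So the $i$th of them enters the elite with probability at most $\mu/i$. The first is $S_0$. Hence the expected number of gains in the first $N$ steps, before $S^*$ is found, is at most

$$\sum_{i=2}^{N+1}\frac\mu i\le\mu\ln(N+1).$$

By Markov's inequality and Lemma 2,

$$p\le\frac14+\frac{(N+1)^{4\mu\ln(N+1)+1}}V.$$

Letting $F_1\to\infty$ in (2) gives $\ln(V/4)\le6\mu\ln^2(N+1)$. □

This bound is weaker than that of Theorem 1. The next result shows that a substantial loss is unavoidable.

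**Theorem 5.** *Fix $0<\theta<1/2$ and $\epsilon$, and let $d=\lfloor\theta L\rfloor$. For every $\mu\ge2$,*

$$N'_\mu\le\exp\big(O((L\ln L)^{2/3})\big).$$

**Proof:** It suffices to treat $\mu=2$ and large $L$. Put

$$m=\lceil(L\ln L)^{2/3}\rceil,\qquad b=\Big\lceil\frac{2L\ln L}m\Big\rceil,\qquad h=\frac{40Lb}m,\qquad Q=e^{4b}.$$

Then $b=o(m)$ and $h\ln L=O(m)$. Let $\pi=\binom{d+m}m/\binom Lm\ge(d/L)^m$.

At each level $r=L,\dots,0$, draw $\lceil Q/\pi\rceil$ independent uniform $m$-sets $T$ and evaluate $X_r\oplus T$. For each index $i$, let $K_i$ be the union of the sets, from the $i$th draw of this level onwards, whose strings entered the elite. Record all strings within distance $h$ of $X_r\oplus K_i$. After the last level, evaluate all recorded strings. The total number of steps is $e^{O(m)}$.

Consider the level $r^*$ of Lemma 3, with $E=E_{r^*}$. Given their number, the inner draws are independent uniform $m$-subsets of $E$, of which there are at least $2^m$. With probability $1-o(1)$, there are between $Q/2$ and $2Q$ inner draws, and their strings differ from each other and from $S_0$.

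Since $f$ is injective, their order by fitness is then uniformly random. The number of records among them has mean at least $\ln(Q/2)\ge3b$, and its variance is at most its mean. So there are at least $b$ records with probability $1-o(1)$. Each record enters the elite, since only $S_0$ can outrank it when it is evaluated.

At any moment, let $U$ be the part of $E$ not covered by the inner draws that have entered the elite so far. Suppose $|U|\ge h$ and the next draw $T$ is inner. Chernoff's bound, which also holds for sampling without replacement [9], gives

$$\Pr\Big(|T\cap U|<\frac{m|U|}{2L}\Big)\le e^{-m|U|/(8L)}\le e^{-5b}.$$

The expected number of inner draws is at most $Q+1$, so with probability $1-o(1)$ this event never occurs. While $|U|\ge h$, each inner draw that enters then multiplies $|U|$ by at most $1-m/(2L)$. Since $L(1-m/(2L))^b\le1$, the level ends with $|U|<h$.

Let $i$ be the index of the first inner draw. After it the elite consists of two inner strings, so no outer string enters. Hence $K_i=E\setminus U$, and $S^*$ is recorded. □

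**Remark.** Theorem 4 applies to every $(\mu+\lambda)$ elitist algorithm of [5] started from $S_0$, whatever its operators and tie rule. For $d=\lfloor\theta L\rfloor$, all of them need superpolynomial time in the worst case when $\mu=o(L/\ln^2L)$.

## 6. Conclusions and Discussion

The number of strings searched in the optimistic bound of [11] does not depend on the population size. The best achievable number depends strongly on how many strings are preserved. For $d\le L/3$, with older strings winning ties, it is $\Lambda^{1/\mu}$, up to a polynomial factor and an arbitrarily small relative error in the exponent. Theorem 2 shows that some restriction on $d$ is needed. Theorem 5 shows that the lower bound depends on ties.

For the values $L=80$, $d=20$ and $\epsilon=0.1$ considered in [11], $MN_{op}$ is about $7.9\times10^{19}$. Theorem 1 requires more than $4\times10^{18}$ evaluations for $\mu=1$, more than $2\times10^9$ for $\mu=2$, and more than $1.6\times10^6$ for $\mu=3$. Our upper bounds have large constants and are not intended for strings this short. They also use memory of past elites, so we do not claim them for the memoryless model of [5].

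Two questions remain open. The first is the exponent for fixed $\mu\ge2$ when $d/L$ lies strictly between $(\mu-1)/(2\mu-1)$ and $1/2$. The second is the order of $\ln N'_2$, which Theorems 4 and 5 place between $\sqrt L$ and $(L\ln L)^{2/3}$.
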